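# Envelope Bounds for Lattice-based Minimum Error Rate Training with Nonlinear Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Error Rate Training (MERT) on lattices tunes one parameter at a time by computing the upper envelope of all path scores. Its analysis requires arc scores that are affine in this parameter, which excludes quadratic scores, curved search paths and the weights of interpolated models. In this paper, we bound the envelope for all arc scores whose derivative is a rational function of degree at most $s$. This covers polynomials, rational functions and their logarithms. We show that a formula of depth $h$ which combines such scores by binary sums and maxima has at most $(s2^h)^C$ segments, where $C$ is an absolute constant. For lattices with $m$ arcs and fixed treewidth, the envelope size is therefore polynomial in $s$ and $m$ jointly. The standard argument gives only $m^{O(\log(s+1))}$ for polynomial scores and $m^{O(\log m)}$ for interpolation weights. We also show that no near-linear bound holds: series-parallel lattices, which have at most $m$ segments under affine scores, can have $\Omega(m^{1.18})$ segments under quadratic or interpolated scores.

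## 1 Introduction

Statistical systems for translation and other structured tasks select the hypothesis with the highest model score, but they are judged by an external error metric. MERT (Och, 2003) optimizes that metric directly. It varies one parameter $\gamma$, determines all points at which the best hypothesis changes, and evaluates the error between these points. Macherey et al. (2008) showed how to do this when the hypotheses are the paths $\pi$ of a lattice. If arc $e$ has score $f_e(\gamma)$, the object to be computed is the upper envelope

$$
\mathrm{Env}(\gamma)=\max_{\pi}\sum_{e\in\pi}f_e(\gamma). \tag{1}
$$

Its number of segments governs the cost of the search.

For a log-linear model searched along a line, every $f_e$ is affine. Macherey et al. regard this as the reason for small envelopes, and remark without proof that their bound would not carry over to quadratic costs. Other parameters of practical interest are not affine either. If two models are interpolated (Foster and Kuhn, 2007), the arc scores have the form

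$$
f_e(\gamma)=\log\big((1-\gamma)p_e+\gamma p'_e\big),\qquad p_e,p'_e>0,\quad 0<\gamma<1. \tag{2}
$$

Two path scores can then cross many times, and the usual analysis loses the number of crossings as a factor at every level of the dynamic program. It does not give a polynomial bound for Eq. (2) even on series-parallel lattices.

In this paper, we prove two results on the cost of giving up affine scores.

First, the degree of the scores has to be paid for only once. If their derivatives are rational of degree at most $s$, a dynamic program of binary depth $h$ has at most $(s2^h)^C$ segments, for an absolute constant $C$. On lattices of fixed treewidth, this is a polynomial bound whose exponent does not depend on the degree.

Second, the cost is real. Under quadratic scores, and also under Eq. (2), a series-parallel lattice with $m$ arcs can have $\Omega(m^{1.18})$ segments. The growth exponent for these lattices thus equals 1 for affine scores, exceeds 1.18 from degree two on, and stays bounded as the degree increases. We do not determine its exact value.

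The paper proceeds as follows. Section 2 reviews the affine case. Section 3 describes how envelopes are computed for nonlinear scores. Sections 4 and 5 prove the upper and the lower bound. Section 6 addresses practical aspects, Section 7 covers related work, and Section 8 gives a summary.

## 2 Envelopes under Affine Scores

A *lattice* is a directed acyclic graph $G=(V,E)$ with a unique source and a unique sink. Parallel arcs are allowed, and $m=|E|$. A *segment* of the envelope is a maximal interval of positive length on which it agrees with the score of a single path.

A lattice is *series-parallel* if it is built from single arcs by series and parallel composition. These operations take the sum and the maximum of two envelopes. If two convex piecewise linear functions have $p$ and $q$ segments, their sum has at most $p+q-1$ and their maximum at most $p+q$. By induction, a series-parallel lattice with affine scores has at most $|E|-|V|+2$ segments.

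Macherey et al. (2008) state this bound for all lattices. In that generality it is false, since there are lattices with $m^{\Omega(\log m)}$ segments (Carstensen, 1983; Mulmuley and Shah, 2001; Gajjar and Radhakrishnan, 2019). Any polynomial bound therefore needs a restriction on the graph. We use the treewidth of the underlying undirected graph. It is at most 2 for series-parallel lattices, and less than $2w$ for a trellis with $w$ states per position.

## 3 Minimum Error Rate Training with Nonlinear Scores

Let $\Omega$ be an open interval and $s\ge1$. A *score of order $s$* is a function $f:\Omega\to\mathbb R$ with $f'=P/Q$, where $P$ and $Q$ are real polynomials of degree at most $s$ and $Q$ has no zero in $\Omega$. Such a function is analytic. Quadratics and the scores in Eq. (2) have order 1. A rational function of degree $t\geq1$ without poles in $\Omega$ has order $2t$, and so does its logarithm if the function is positive.

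A *formula* is a binary tree with scores at the leaves and the operations $\max,\min,+,-$ at the inner nodes. A *signed sum* of $g_1,\dots,g_K$ is a function $\sum_i\epsilon_ig_i$ with all $\epsilon_i\in\{-1,0,1\}$. It is *nonzero* if it does not vanish identically. The segments of a formula are the maximal intervals of positive length on which it agrees with one signed sum of its leaves.

**Lemma 1:** *The envelope of a lattice with $m\ge2$ arcs is computed by a formula of depth $O(\log^2m)$ over the arc scores and the constant 0. If the treewidth is $w$, depth $O(\log^2(w+1)\log m)$ suffices.*

**Proof:** Merge parallel arcs by balanced maxima, at depth $O(\log m)$. The all-pairs best scores in an acyclic graph with $n$ nodes are obtained by $\lceil\log_2n\rceil$ squarings of a matrix over $(\max,+)$, at total depth $O(\log^2n)$. Entries equal to $-\infty$ do not depend on $\gamma$ and are omitted. This proves the first claim.

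A graph of treewidth $w$ has a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log|V|)$ (Bodlaender, 1989). Add the source and the sink to every bag, and assign each arc to one bag containing both its ends. For a bag $X$ and $u,v\in X$, let $M_X(u,v)$ be the best score of a path from $u$ to $v$ whose arcs are assigned to $X$ or to bags below it.

Cut such a path at its nodes in $X$. Each part is either one arc assigned to $X$, or lies in the subtree of a single child and has both ends in that child's bag. Hence $M_X$ is obtained from the children's matrices by an all-pairs computation on $O(w)$ nodes. Unfolding the whole computation into a tree preserves its depth. □

The envelope is computed from the leaves to the root. For each node $v$ we store a finite set $B(v)\subset\Omega$, which is empty at the leaves. An inner node inherits the points of both children. At a max or min node, we also consider each interval between the inherited points. There the difference of the children is a fixed signed sum of leaves. If this sum is nonzero, we add its zeros in that interval, which are finitely many by Rolle's theorem.

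On each component of $\Omega\setminus B(v)$, every max or min node in the subtree of $v$ agrees with a fixed child. So $v$ has at most $|B(v)|+1$ segments.

If each difference has at most $z$ zeros, this construction immediately gives the bound $(2z+2)^h$ at depth $h$. For polynomial scores of order $s$ we have $z\le s+1$, whereas for Eq. (2) the number of crossings can grow with $m$. At depth $O(\log m)$, the resulting bounds are $m^{O(\log(s+1))}$ and $m^{O(\log m)}$.

## 4 Upper Bound for the Size of Nonlinear Envelopes

The following theorem shows that the factor $z$ cannot be incurred at every level.

**Theorem 1:** *There is an absolute constant $C$ such that every formula of depth $h$ over scores of order $s$ has at most $(s2^h)^C$ segments.*

The idea is that, away from a few exceptional points, a space spanned by $K$ functions behaves locally like the polynomials of degree less than $K$. The top $\ell$ levels of a formula have only $2^\ell$ inputs, so the local degree should fall as we approach the root. The difficulty is that local neighborhoods shrink near the exceptional points. We overcome it by showing that the zeros of all $3^K$ signed sums occur at only polynomially many scales.

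All constants hidden in the $O$-notation of this section are absolute.

### 4.1 Tame Intervals

Write $\|f\|_{x,r}$ for the maximum of $|f|$ on the complex disc $|z-x|\le r$, and put $\|f\|_r=\|f\|_{0,r}$. Let $U$ be a real vector space of analytic functions on $\Omega$, and let $d\ge1$ be an integer. The interval $[x-r,x+r]$ is *$d$-tame for $U$* if $[x-16r,x+16r]\subset\Omega$ and every $f\in U$ extends holomorphically to the disc $|z-x|\le16r$ with

$$
\|f\|_{x,16r}\le2^d\|f\|_{x,r}. \tag{3}
$$

The number $d$ serves as a local degree. Tameness passes to subspaces and is invariant under affine changes of the variable.

We use one standard result from complex analysis.

**Fact:** *Let $F$ be nonzero and holomorphic on $|z|\le13$, with $\|F\|_{13}\le2^D\|F\|_1$ and $D\ge1$. There is a multiset $A$ of at most $D$ points, containing all zeros of $F$ in $|z|\le2$, such that on this disc*

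$$
\Big|\frac{F'(z)}{F(z)}-\sum_{a\in A}\frac1{z-a}\Big|=O(D). \tag{4}
$$

To obtain this form, choose $|z_0|\le1$ with $|F(z_0)|=\|F\|_1$, and let $A$ consist of the zeros within distance 6 of $z_0$. On the disc of radius 12 about $z_0$, Jensen's formula gives $|A|\le D$. Landau's lemma (Titchmarsh, 1986, §3.9, Lemma α) gives Eq. (4) for $|z-z_0|\le3$.

**Lemma 2:** *Let $[-1,1]$ be $d$-tame for $U$, and put $n=d+1$.*

*(a) If $f\in U$ has the expansion $\sum_ja_j(z-\zeta)^j$ about $\zeta\in[-1,1]$, then $|a_j|\le4^{-j}\|f\|_{16}$ for all $j$, and*

$$
\|f\|_{16}\le2^{2n+1}\max_{j\le n}|a_j|.
$$

*(b) The Wronskian $W$ of linearly independent functions $f_1,\dots,f_k\in U$ is nonzero and satisfies $\|W\|_{13}\le2^{O(n^7)}\|W\|_1$.*

**Proof:** (a) The first inequality is Cauchy's estimate. The unit disc lies within distance 2 of $\zeta$, so

$$
2^{1-n}\|f\|_{16}\le\|f\|_1\le2^{n+1}\max_{j\le n}|a_j|+2^{-n}\|f\|_{16}.
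$$

The second inequality follows.

(b) A change of basis in the span of the $f_i$ multiplies $W$ by a nonzero constant. We will find a scale at which some basis is close to a set of monomials.

By (a), the matrix of Taylor coefficients of the $f_i$ at 0, with columns $0,\dots,n$, has rank $k$. In particular, $k\le n+1$. For a set $S$ of $k$ columns, let $\Delta_S$ be the corresponding minor and let $\sigma(S)=\sum_{j\in S}j$. The function

$$
t\mapsto\max_{S:\,\Delta_S\ne0}\big(\log_2|\Delta_S|-t\,\sigma(S)\big)
$$

is convex and piecewise linear with integer slopes in $[-n^2,0]$. It has at most $n^2$ breakpoints.

Let $T=cn^3$ for a large constant $c$. One of the intervals $[2Ti,2T(i+1)]$, $0\le i\le n^2$, has no breakpoint in its interior. A single set $S=\{j_1,\dots,j_k\}$ attains the maximum throughout that interval. Let $t_0$ be its midpoint and $\rho=2^{-t_0}$, so that $T\le t_0=O(n^5)$. Choose the basis with

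$$
f_i(\rho\xi)=\xi^{j_i}+\sum_{j\notin S}c_{ij}\xi^j .
$$

For $j\le n$ outside $S$, Cramer's rule gives

$$
|c_{ij}|=\frac{|\Delta_{S'}|}{|\Delta_S|}\,2^{-t_0(j-j_i)},\qquad S'=(S\setminus\{j_i\})\cup\{j\}.
$$

The right side is at most 1 when $t_0$ is replaced by either $t_0-T$ or $t_0+T$. Since $|j-j_i|\ge1$, we get $|c_{ij}|\le2^{-T}$.

The Taylor coefficients of $f_i(z)$ up to index $n$ are therefore at most $\rho^{-n}$ in modulus. By (a),

$$
\|f_i\|_{16}\le2^{2n+1}\rho^{-n},\qquad |c_{ij}|\le2^{2n+1}\rho^{j-n}\quad(j>n).
$$

Summing the series shows that $|f_i(\rho\xi)-\xi^{j_i}|\le2^{3n+4-T}$ for $|\xi|\le2$.

At $\xi=1$, the Wronskian of the monomials $\xi^{j_i}$ is a Vandermonde determinant, and hence a nonzero integer. The entries of their Wronskian matrix are at most $n^n$. By Cauchy's estimate, replacing the monomials by the functions $f_i(\rho\xi)$ changes each entry by at most $k!\,2^{3n+4-T}$. The determinant changes by at most $2^{O(n^2\log n)-T}\le1/2$.

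Returning to the variable $z=\rho\xi$ multiplies the determinant by $\rho^{-k(k-1)/2}\ge1$. Thus $\|W\|_1\ge|W(\rho)|\ge1/2$. On the other hand, Cauchy's estimate gives

$$
\|W\|_{13}\le k!\,\big(k!\,2^{2n+1}\rho^{-n}\big)^k=2^{O(n^7)}. \qquad\square
$$

### 4.2 Scales of Zeros

A *dyadic range* is an interval $[2^t,2^{t+1})$ with $t\in\mathbb Z$. Let $g_1,\dots,g_K$ be real power series about a point $\zeta$, and let $n\ge1$. Call $\rho>0$ *balanced* if some signed sum $\sum_ja_j(z-\zeta)^j$ of these series has two nonzero terms $|a_i|\rho^i$ and $|a_j|\rho^j$, with $i<j\le n$, that are within a factor $2n$ of each other.

**Lemma 3:** *The balanced numbers meet at most $(2nK)^{O(1)}$ dyadic ranges.*

**Proof:** Fix $v\in\mathbb R^K$. For $t\ge0$, let $H_t$ be the span of the vectors $\epsilon\in\{-1,0,1\}^K$ with $|\epsilon\cdot v|\le t$, and choose a basis of $H_t$ among them. By Cramer's rule, any sign vector in $H_t$ has coordinates of modulus at most $K!$ in this basis. It therefore satisfies $|\epsilon\cdot v|\le K\,K!\,t$.

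Suppose that $|\epsilon\cdot v|=u>0$, and let $t$ be least with $H_t=H_u$. Then $t\le u\le K\,K!\,t$. So $t$ is positive and is one of the at most $K$ points where $\dim H_t$ increases. Hence the logarithms of all nonzero values $|\epsilon\cdot v|$ lie in $K$ intervals of length $\log(K\,K!)$.

Apply this to the vector of $j$-th coefficients of $g_1,\dots,g_K$, for each $j\le n$. A balanced number satisfies

$$
\big|(j-i)\log\rho-\log|a_i|+\log|a_j|\big|\le\log(2n).
$$

Thus $\log\rho$ lies in one of at most $(n+1)^2K^2$ intervals of length $O(K\log(2K)+\log(2n))$. □

We will combine Lemma 3 with a simple covering argument.

**Lemma 4:** *Let $X$ and $Z\neq\emptyset$ be disjoint finite sets of reals, and put $\delta(y)=\mathrm{dist}(y,Z)$. Suppose that $\delta(X)$ meets at most $R$ dyadic ranges. For $L\ge1$, the set $X$ is covered by $O(LR|Z|)$ of the intervals $[y-\delta(y)/L,\,y+\delta(y)/L]$ with $y\in X$.*

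**Proof:** Group the points by a nearest element of $Z$ and by the range $[2^t,2^{t+1})$ containing $\delta(y)$. Each group lies in an interval of length $2^{t+2}$. A maximal $2^t/L$-separated subset of the group has at most $4L+1$ points, and their intervals cover the group. □

### 4.3 Reducing the Local Degree

The next lemma is the main step. It replaces the local degree by one that depends only on the number of functions.

**Lemma 5:** *Let $U$ be spanned by $g_1,\dots,g_K$, and let $I$ be $d$-tame for $U$, where $d\ge K\ge2$. The zeros in $I$ of all nonzero signed sums of the $g_i$ can be covered by $d^{O(1)}$ sets, each of which is a point or an interval that is $4K$-tame for $U$.*

**Proof:** Assume that $I=[-1,1]$ and $U\ne0$. Let $f_1,\dots,f_k$ be a basis of $U$. Let $W_i$ be the Wronskian of $f_1,\dots,f_i$, with $W_0=1$.

By Lemma 2(b), the Fact applies to every $W_i$ with some $D=d^{O(1)}$. Project all points of the resulting multisets to their nearest points in $I$. Let $Z$ consist of these projections and 0, and put $\delta(x)=\mathrm{dist}(x,Z)$. Then $|Z|\le kD+1$, and $\delta\le1$ on $I$.

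*Tame neighborhoods.* Fix $x\in I\setminus Z$. Every point of the multisets is at distance at least $\delta(x)$ from $x$. On the disc $|z-x|\le\delta(x)/2$, the functions $W_i$ therefore have no zeros, and Eq. (4) gives $|W_i'/W_i|=O(D/\delta(x))$.

Let $u_0$ be the constant multiple of $W_1$ with $u_0(x)=1$. For $1\le i<k$, let $u_i$ be the constant multiple of $W_{i-1}W_{i+1}/W_i^2$ with $u_i(x)=1$. Their logarithmic derivatives are also $O(D/\delta(x))$. We can thus choose $L=d^{O(1)}$, with $L\ge32$ and independent of $x$, such that for $r=\delta(x)/L$,

$$
|u_i(z)-1|\le\frac1{4k^2}\qquad\text{whenever }|z-x|\le16r. \tag{5}
$$

For $f\in U$, put $y_i=W(f_1,\dots,f_{i-1},f)/W_i$. Then $f=W_1y_1$ and $y_k$ is constant. The classical identity for Wronskians (Pólya, 1922) gives

$$
y_i'=\frac{W_{i-1}W_{i+1}}{W_i^2}\,y_{i+1}\qquad(1\le i<k).
$$

Integrating these equations shows that $f$ is a linear combination of the iterated integrals

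$$
u_0(z)\int_x^zu_1(z_1)\int_x^{z_1}\cdots\int_x^{z_{j-1}}u_j(z_j)\,dz_j\cdots dz_1,\qquad0\le j<k.
$$

Along straight segments, the $j$-th integral equals $(z-x)^j/j!$ times an average of products of $j+1$ values of the $u_i$. By Eq. (5), on the disc $|z-x|\le 16r$ we can write

$$
f(z)=\sum_{j<k}c_j(z-x)^j\big(1+\theta_j(z)\big),\qquad|\theta_j|\le\Big(1+\frac1{4k^2}\Big)^k-1\le\frac1{2k}.
$$

Let $\tau=\max_j|c_j|r^j$. By Cauchy's estimate, the polynomial $\sum_jc_j(z-x)^j$ reaches modulus at least $\tau$ on $|z-x|=r$. The terms with $\theta_j$ contribute at most $\tau/2$ there. Hence

$$
\|f\|_{x,r}\ge\frac\tau2,\qquad\|f\|_{x,16r}\le\frac32\,\tau\sum_{j<k}16^j\le\frac{16^k\tau}{10}.
$$

So $[x-r,x+r]$ is $4K$-tame.

*Few scales.* Let $X$ be the finite set of zeros in $I\setminus Z$ of nonzero signed sums. Take $y\in X$, a nonzero signed sum $f$ vanishing at $y$, and a nearest point $\zeta\in Z$. Put $\rho=\delta(y)$ and $n=d+1$.

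The values $2^{-2n-3}<\rho\le1$ account for $O(n)$ dyadic ranges. Suppose that $\rho\le2^{-2n-3}$. Expand $f=\sum_ja_j(z-\zeta)^j$ and let $\mu=\max_{j\le n}|a_j|\rho^j$. Lemma 2(a) gives $\mu>0$ and

$$
\sum_{j>n}|a_j|\rho^j\le2\rho^{n+1}\|f\|_{16}\le2^{2n+2}\rho\,\mu\le\frac\mu2 .
$$

Since $f(y)=0$, a second term of index at most $n$ must have modulus at least $\mu/(2n)$. So $\rho$ is balanced at $\zeta$.

By Lemma 3, applied at each point of $Z$, the set $\delta(X)$ meets $d^{O(1)}$ dyadic ranges. Lemma 4 covers $X$ by $d^{O(1)}$ of the tame intervals found above. We add the points of $Z$ to this cover. □

It remains to provide a starting cover. Given scores $g_1,\dots,g_K$, call an interval *simple* if each of their nonzero signed sums has at most one zero in it. Single points count as simple intervals.

Let $Q$ be the product of the denominators of the $g_i'$. The scores extend analytically to the component of $\{\gamma\in\mathbb R:Q(\gamma)\ne0\}$ that contains $\Omega$. Enlarging the domain removes no point from the sets $B(v)$, so we may assume that $\Omega$ is this component.

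**Lemma 6:** *Let $U$ be spanned by $K\ge2$ scores of order $s$. Then $\Omega$ is covered by $(sK)^{O(1)}$ intervals, each of which is simple or $10sK$-tame for $U$.*

**Proof:** Put $n=sK$. Every $f\in U$ has $f'=P/Q$, where both degrees are at most $n$. Let $Z$ consist of 0 and the real parts of the roots of $Q$, and let $\delta(x)=\mathrm{dist}(x,Z)$.

For $x\in\Omega\setminus Z$, put $r=\delta(x)/32$. On the disc $|z-x|\le16r$, the polynomial $Q$ has no zero and its modulus varies by a factor of at most $3^n$. In particular, $f$ extends to this disc. The maximum principle, applied to $P(z)/(z-x)^n$ outside the disc of radius $r/2$, gives $\|P\|_{x,16r}\le32^n\|P\|_{x,r/2}$. Therefore

$$
\|f'\|_{x,16r}\le96^n\|f'\|_{x,r/2}\le96^n\,\frac2r\,\|f\|_{x,r}.
$$

Integration yields $\|f\|_{x,16r}\le(1+32\cdot96^n)\|f\|_{x,r}$. So $[x-r,x+r]$ is $10n$-tame.

Write $g_i'=P_i/Q$, and let $X$ be the set of zeros in $\Omega\setminus Z$ of nonzero signed sums of the $P_i$. Expand such a sum about $\zeta\in Z$. At a zero $y$, its largest term is cancelled by at most $n$ others, so $|y-\zeta|$ is balanced. By Lemmas 3 and 4, $X$ is covered by $(sK)^{O(1)}$ tame intervals.

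Removing these intervals and $Z$ from $\Omega$ leaves $(sK)^{O(1)}$ intervals. On each of them, every signed sum of the scores is constant or strictly monotone. These intervals and the points of $Z\cap\Omega$ are simple. □

### 4.4 Proof of Theorem 1

By replacing a leaf $f$ with $f+0$ where necessary, we may assume that the formula is a complete binary tree. Let $b(h)$ be the supremum of $|B(\mathrm{root})|+1$ over all such formulas of depth $h$ with scores of order $s$. Then $b(0)=1$.

Let $h\ge1$, and let $Y$ be the set of points that the root adds to those of its children. Put $q=\lceil\log_2h\rceil$ and, for $0\le i\le q$,

$$
\ell_i=\min(2^i,h),\qquad K_i=2^{\ell_i}.
$$

Let $B_i$ be the union of the sets $B(v)$ over the $K_i$ nodes at depth $\ell_i$. Then

$$
\emptyset=B_q\subseteq\dots\subseteq B_0,\qquad Y\cap B_0=\emptyset,\qquad|B_i|\le K_i\,b(h-\ell_i).
$$

On a component of $\Omega\setminus B_i$, each node at depth $\ell_i$ agrees with a fixed signed sum of leaves. We regard these $K_i$ sums as analytic functions on all of $\Omega$ and call them the *level-$i$ functions* of the component. For an interval $J$ in the component, let $U_i(J)$ be their span. Two observations follow from the construction in Section 3 and from analyticity:

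1. If $J$ avoids $B_{i-1}$, then $U_{i-1}(J)\subseteq U_i(J)$. This is because each node at depth $\ell_{i-1}$ is locally a fixed signed sum of its descendants at depth $\ell_i$.
2. For every $i$, each $y\in Y$ is a zero of a nonzero signed sum of the level-$i$ functions of its component. That sum is the difference of the root's children near $y$.

A *level-$i$ cell* is an interval $J\subseteq\Omega\setminus B_i$ that is simple with respect to the leaves, or is contained in an interval that is $4K_i$-tame for $U_i(J)$. Let $N_i$ be the least number of level-$i$ cells that cover $Y$. Subintervals of cells are cells, so a smallest cover can be trimmed to consist of disjoint cells.

We claim that, for an absolute constant $a\ge1$,

$$
N_q\le(sK_q)^a,\qquad N_{i-1}\le K_i^a\big(N_i+|B_{i-1}|\big),\qquad|Y|\le8N_0. \tag{6}
$$

For the first inequality, apply Lemma 6 to the leaves, and then Lemma 5 to each of the tame intervals obtained.

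For the second, take $N_i$ disjoint level-$i$ cells covering $Y$ and delete the points of $B_{i-1}$. At most $N_i+|B_{i-1}|$ intervals remain, and they still cover $Y$. The simple ones are already level-$(i-1)$ cells. Any other remaining interval $J$ lies in an interval that is $4K_i$-tame for $U_i(J)$, and hence for $U_{i-1}(J)$ by the first observation. Apply Lemma 5 there to the $K_{i-1}$ level-$(i-1)$ functions, with $d=4K_i$. Intersecting the resulting sets with $J$ gives $K_i^{O(1)}$ level-$(i-1)$ cells. They cover $Y\cap J$ by the second observation.

For the third, note that $K_0=2$. On a level-0 cell, the difference of the root's children is one analytic function. If it is nonzero, it has at most one zero in a simple cell. By the Fact, it has at most 8 zeros in an 8-tame interval. This proves Eq. (6).

For $1\le i\le q$ we have $\ell_1+\dots+\ell_i\le2^{i+1}=4\ell_{i-1}\le4h$. Unrolling Eq. (6) therefore gives

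$$
N_0\le s^a2^{5ah}+\sum_{i=1}^q2^{(4a+1)\ell_{i-1}}\,b(h-\ell_{i-1}).
$$

Also $|B(\mathrm{root})|+1\le2b(h-1)+|Y|$. With $a'=5a+5$, it follows that

$$
b(h)\le s^a2^{a'h}+\sum_{\ell=1}^h2^{a'\ell}\,b(h-\ell). \tag{7}
$$

The order $s$ appears only in the first term. We now show by induction that $b(h)\le s^a2^{(a'+2)h}$. Substituting the bounds for smaller depths into Eq. (7) gives

$$
b(h)\le s^a2^{(a'+2)h}\Big(4^{-h}+\sum_{\ell\ge1}4^{-\ell}\Big)\le s^a2^{(a'+2)h}.
$$

The theorem holds with $C=a'+2$. □

Together with Lemma 1, we obtain the bound for lattices.

**Corollary 1:** *A lattice with $m\ge2$ arcs and scores of order $s$ has at most $s^Cm^{O(\log m)}$ envelope segments. If its treewidth is $w$, it has at most $s^Cm^{O(\log^2(w+1))}$ segments.*

By the examples cited in Section 2, the dependence on $m$ in the first bound is optimal up to the constant in the exponent. The second bound shows that, on a trellis with a fixed number of states, only polynomially many changes of the best path occur as an interpolation weight moves from 0 to 1. This holds even if every arc has its own pair of real probabilities.

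## 5 Lower Bound for the Size of Nonlinear Envelopes

The maximum of $N$ polynomials of fixed degree has at most $N^{1+o(1)}$ segments (Sharir and Agarwal, 1995). For an $N$-best list, quadratic scores are therefore hardly worse than affine ones. This fails once maxima and sums are nested.

**Theorem 2:** *For every integer $t\ge0$, there is a series-parallel lattice with $16^t$ arcs and polynomial scores of degree at most two in which at least $27^t$ different paths are each the unique best path for some $\gamma$. The same holds with $2\cdot16^t$ arcs and scores of the form (2).*

**Proof:** A single arc settles $t=0$. Suppose that $G$ has $m$ arcs and $N$ such paths, and fix a witness value of $\gamma$ for each path. We construct a lattice with $16m$ arcs and $27N$ such paths.

After rescaling $\gamma$, all witnesses lie in $[-\frac18,\frac18]$. Number the nodes of $G$ in topological order, and let $\mu_e\ge1$ be the difference between the numbers of the head and the tail of $e$. The sum of the $\mu_e$ is the same along every path from the source to the sink.

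Consider an arc $e$ with score $f_e$, and let $a_e$ be the coefficient of $\gamma^2$ in $f_e$. Replace $e$ by two bundles of eight parallel arcs, placed in series. Each bundle has one default arc with score 0. The other arcs are numbered $1,3,\dots,13$ in the first bundle and $2,4,\dots,14$ in the second. Arc $i$ receives the score

$$
\Lambda\mu_e\Big(\frac9{16}-(\gamma-i)^2\Big)+f_e(\gamma-i)-\frac{a_e}2, \tag{8}
$$

where $\Lambda$ is large. Finally, add $a_e/2$ to all eight arcs of the first bundle. The new lattice is series-parallel.

Let $p$ be one of the 27 numbers $1,\frac32,2,\dots,14$, and let $\gamma=p+x$ with $|x|\le\frac18$. The large bracket in Eq. (8) is at least $11/64$ if $|i-p|\le\frac12$, and at most $-13/64$ otherwise. For sufficiently large $\Lambda$, the unique best route through the two bundles therefore uses exactly the numbered arcs with $|i-p|\le\frac12$. There is at most one such arc in each bundle, and the default arc is used where there is none.

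The terms containing $\Lambda$ contribute $\Lambda\mu_e\beta_p(x)$ to this route, where $\beta_p$ does not depend on $e$. If $p$ is an integer, the other terms contribute $f_e(x)$. Otherwise they contribute

$$
f_e\big(x+\tfrac12\big)+f_e\big(x-\tfrac12\big)-\frac{a_e}2=2f_e(x). \tag{9}
$$

The $\Lambda$-terms have the same total along every path of $G$. So near each of the 27 points $p$, the paths of $G$ are ranked exactly as they were at the parameter value $x$. Each pair of a point $p$ and an old witness gives a unique best path in the new lattice. This path determines both $p$ and the old path, so we obtain $27N$ different paths.

For the second claim, move all witnesses into $(0,1)$ by an affine change of $\gamma$. Subtract $\Lambda'\mu_e\gamma^2$ from every score, with $\mu_e$ now defined in the final lattice. For large $\Lambda'$, all quadratic coefficients become negative, and no ranking changes.

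For small $\eta>0$, the quadratic $1+\eta f_e$ is positive on $[0,1]$ and has a real root on either side of this interval. It is thus a product of two affine functions that are positive on $[0,1]$. Split $e$ into two arcs in series whose scores are the logarithms of these factors. Both scores have the form (2). Their sum is $\eta f_e+O(\eta^2)$ on $[0,1]$, so for small $\eta$ every witness keeps its unique best path. □

**Corollary 2:** *Let $T_k(m)$ be the largest envelope size of a series-parallel lattice with at most $m$ arcs and polynomial scores of degree at most $k$. Then $T_1(m)=m$. There is an absolute constant $C'$ such that, for all $k\ge2$ and $m\ge1$,*

$$
\frac1{27}\,m^{1.18}\le T_k(m)\le(km)^{C'}.
$$

**Proof:** In the affine case, Section 2 gives the upper bound, and $m$ parallel arcs attain it. For $k\ge2$, apply Corollary 1, and Theorem 2 with $t=\lfloor\log_{16}m\rfloor$, noting that $\log_{16}27>1.18$. □

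## 6 Practical Aspects

This section records what the bounds imply for exact training.

1. **Running Time:** Fix the treewidth. Suppose that all scores are rational functions with rational coefficients, given as dense coefficient lists, or that all are logarithms of such functions. Two path scores then cross at roots of a polynomial whose degree and bit length are polynomial in the input size. Such roots can be isolated and compared in polynomial time (Basu et al., 2006). The procedure in Section 3 therefore computes the envelope in polynomial time. Storing a best path with each segment gives the error surface, as in affine MERT.

2. **Curved Search Paths:** If the weights of a log-linear model move along a polynomial curve, all arc scores are polynomials. Corollary 1 then applies with a bound that is independent of the number of features.

3. **Size of the Constant:** The constant $C$ produced by our proof is large, and we have not optimized it. The results concern worst-case growth. They do not predict envelope sizes on translation data, and we report no experiments.

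## 7 Related Work

Line optimization on $N$-best lists is due to Och (2003), and its extension to lattices to Macherey et al. (2008). Semiring formulations are given in (Sokolov and Yvon, 2011) and (Dyer, 2013). All of these assume affine scores. The linear bound for series-parallel composition also appears in (Correa et al., 2017) and (Eppstein, 2018).

For general graphs with $n$ nodes, the affine upper bound $n^{O(\log n)}$ is due to Gusfield (1980). For polynomials of degree $k$, Gajjar and Radhakrishnan (2019) obtain $n^{\log n+(\alpha(n)+O(1))^k}$, where $\alpha$ is the inverse Ackermann function. For fixed degree, their exponent is better than the one in the first part of Corollary 1. Our gain there is in the dependence on the degree.

The closest earlier result is that of Fernández-Baca and Slutzki (1994), who prove polynomial bounds for polynomial weights of fixed degree on graphs of bounded treewidth. We know of no earlier bound for these graphs that is polynomial in the degree and the size jointly, or that is polynomial for the scores in Eq. (2).

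Several ingredients of Section 4 are borrowed. Wronskians are used to count zeros in (Pólya, 1922), (Voorhoeve and van der Poorten, 1975) and (Koiran et al., 2015). Condition (3) and Lemma 2(a) belong to the theory of Bernstein classes (Roytwarf and Yomdin, 1997). The first half of the proof of Lemma 3 is a weak form of a lemma of Goemans, reported in (Radzik, 1998). Our contribution is the covering in Lemma 5 and its use at doubling depths, which leads to Eq. (7).

Recursive constructions that subdivide each parameter interval go back to Carstensen (1983) and Mulmuley and Shah (2001). Their graphs are not series-parallel. In Theorem 2, the gain comes from the quadratic identity (9).

## 8 Summary

We bounded the envelopes that arise in lattice MERT when the arc scores are nonlinear functions of one parameter with rational derivatives. The degree of the scores costs a single polynomial factor, whatever the depth of the dynamic program. On lattices of fixed treewidth, this gives polynomial envelope sizes for polynomial search curves and for interpolation weights. We also showed that quadratic scores can already make the envelopes of series-parallel lattices superlinear by a polynomial factor. This confirms the remark of Macherey et al. (2008) on a class of lattices for which their affine bound is valid. The exact exponent remains open even for quadratic scores, and our proof does not address several parameters varied at once.
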